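\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage{url}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\definecolor{softgray}{gray}{0.95}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\idea}[1]{\begin{center}\fcolorbox{black}{softgray}{\begin{minipage}{0.91\textwidth}#1\end{minipage}}\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries Privacy Limits for Larger Groups\\ under Two-Stage Gaussian Noise}
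\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pujol and Desfontaines proposed a two-stage method for giving larger groups stronger privacy. Their Algorithm~1 computes a Gaussian count satisfying $\rho$-zero-concentrated differential privacy (zCDP), then adds further Gaussian noise proportional to that noisy count. Fitzsimons showed that a different mechanism attains the optimal budget $\Theta(n^{-2})$ for a group of size $n$ under relative error, and left Algorithm~1 open. We prove that its zCDP budget is at least $\rho/2$ at every count and equals $\rho/2$ at every sufficiently large count.

We then optimize the second stage over all noise scales $g$ that are nondecreasing on $[0,\infty)$ and satisfy $g(-x)\le g(x)$ for $x\ge0$. If $v(n)$ denotes the budget at count $n$, the smallest possible value of $\limsup_n v(n)\log n$ is exactly $\rho/2$ for Gaussian second-stage noise and $\rho/4$ for Laplace second-stage noise. So no polynomial decay of the budget is possible in this class. The inverse-square rate returns if the second stage uses Student noise, or if Algorithm~1 is assessed only at R\'enyi orders up to $n/4$.
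\end{abstract}

\section{The problem, the two stages, and the main result}

When counts only need small relative error, a large group can tolerate much more noise than a small one. Its members could then be given a smaller privacy budget. The difficulty is that the appropriate noise level depends on the count being protected.

\citet{PujolDesfontaines2023} posed this problem and suggested reading the noise level from a private estimate. For a true count $n$, such a mechanism computes
\begin{equation}
  X=n+sG,\qquad Y=X+g(X)Z,\qquad s^2=\frac1{2\rho},
  \label{eq:model}
\end{equation}
and releases only $Y$. Here $G\sim\N(0,1)$ and $Z$ are independent. The \emph{pilot} $X$ is $\rho$-zCDP, so $Y$ is too. Their Algorithm~1 takes $Z\sim\N(0,1)$ and $g(x)=r|x|$, where $r$ is the relative-error tolerance. They asked either for a proof that it protects larger groups better, or for another mechanism that does.

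\citet{Fitzsimons2026} gave another mechanism. Under the utility requirement
\begin{equation}
  \E|Y-n|<r\max\{n,1\},
  \label{eq:utility}
\end{equation}
Gaussian noise on a shifted logarithm has budget $O_r(n^{-2})$, and every mechanism has budget $\Omega_r(n^{-2})$ when $0<r<1$. That paper also rules out the release $\N(n,r^2n^2)$, whose R\'enyi divergences are infinite at high orders. This objection does not apply to \eqref{eq:model}, and Section~7 of that paper records Algorithm~1 as unresolved.

We determine how much of the inverse-square guarantee the two-stage design can retain. Write $v_*(n)$ for the exact zCDP cost of changing the count between $n-1$ and $n$. A \emph{schedule} is a measurable function $g:\mathbb R\to[0,\infty)$, not identically zero, that is nondecreasing on $[0,\infty)$ and satisfies $g(-x)\le g(x)$ for $x\ge0$.

\begin{theorem}[Budgets of two-stage mechanisms]
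\label{thm:summary}
Fix $\rho>0$ and $0<r\le1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Algorithm~1 has $v_*(n)\ge\rho/2$ for every $n\ge1$. For an absolute constant $C_0$,
\[
  v_*(n)=\frac\rho2\qquad\text{whenever } n\ge1+C_0\,s\,(1+1/r).
\]
\item Let $Z$ have density proportional to $e^{-|z|^p/p}$, where $1\le p\le2$. Then
\[
  \min_{\text{schedules }g}\ \limsup_{n\to\infty}\ v_*(n)\log n=\frac{p\rho}{4}.
\]
One minimizing schedule meets \eqref{eq:utility} at all large counts, and at all counts if $\rho$ is large enough in terms of $r$.
\item With Student noise $Z$ and $g(x)=r\sqrt{1+x^2}$, one can achieve $v_*(n)=O_{r,\rho}(n^{-2})$, with utility as in \textup{(ii)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) combines Theorem~\ref{thm:half} with the case $p=2$, $\beta=1$ of Theorem~\ref{thm:floor}. Part (ii) combines Theorems~\ref{thm:log-upper} and~\ref{thm:log-lower}. Part (iii) is Proposition~\ref{prop:student}.
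\end{proof}

The factor two has a geometric explanation.

\idea{\textbf{Where the factor two comes from.}
Up to scale, Algorithm~1 releases a product $AB$ of independent unit-variance Gaussians, with $A=X/s$. Rotating the plane gives
\[
  AB=\tfrac12(U^2-V^2),\qquad U=\frac{A+B}{\sqrt2},\quad V=\frac{A-B}{\sqrt2}.
\]
A very large output nearly reveals $U$. One person moves the mean of $U$ by $1/\sqrt2$ times as much as the mean of $A$. Squaring this ratio gives $1/2$.}

The schedule in part (ii) has variance of order $\log n\log\log n$. For large counts it therefore adds far less noise than Algorithm~1 and also has a smaller zCDP budget. A quickly growing scale lets extreme outputs reveal the pilot, and the optimal schedule grows slowly to limit this effect.

\subsection{Contributions and relation to prior work}

Table~\ref{tab:prior} lists what we take from earlier work and what we add. We know of no earlier determination of the zCDP budget of Algorithm~1. For the class \eqref{eq:model}, the only earlier bounds we know are the postprocessing bound $\rho$ and the general $\Omega_r(n^{-2})$ bound of \citet{Fitzsimons2026}.

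\begin{table}[t]
\centering\footnotesize
\begin{tabularx}{\textwidth}{@{}L{0.19\textwidth}YY@{}}
\toprule
\textbf{Ingredient}&\textbf{Source}&\textbf{Role here}\\
\midrule
\textbf{Two-stage design}
&\citet{PujolDesfontaines2023} propose Algorithm~1 and ask for its analysis.
&We find its exact large-count budget and then optimize the schedule.\\
\addlinespace
\textbf{Unrestricted optimum}
&\citet{Fitzsimons2026} proves the $n^{-2}$ rate, building on the transformation mechanisms of \citet{FinleyEtAl2026}.
&We adopt that formulation and raise the lower bound to order $1/\log n$, along infinitely many counts, for light-tailed two-stage mechanisms.\\
\addlinespace
\textbf{Bounded R\'enyi orders}
&\citet{BunEtAl2018}, \citet{Azize2023} and \citet{HendrikxEtAl2024} analyze Gaussian noise whose variance is a function of the data.
&A change of variables reduces the low orders of Algorithm~1 to calculations of this type.\\
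\addlinespace
\textbf{Heavy-tailed noise}
&\citet{NissimEtAl2007} and \citet{BunSteinke2019} use polynomial tails, including Student noise, to hide a data-dependent scale.
&The same idea gives part (iii) and shows that the lower bounds need a tail assumption.\\
\bottomrule
\end{tabularx}
\caption{Earlier results and their use in this paper.}
\label{tab:prior}
\end{table}

Random postprocessing is known to amplify privacy under contractive noisy iterations \citep{FeldmanEtAl2018} and under mixing or diffusion kernels \citep{BalleEtAl2019}. Our question concerns kernels whose noise scale is unbounded and depends on their input. The upper bounds use Gaussian integration by parts \citep{Stein1981} and the varying-exponent method of \citet{Gross1975}. The main new step in the lower bounds is Lemma~\ref{lem:growth}, which converts a privacy budget into a minimum decay rate for the output tail.

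\subsection{Scope}

The two-stage lower bounds assume a Gaussian pilot, a schedule as defined above, and second-stage noise with a tail of the form $e^{-cz^p}$. They assume nothing about utility, and they also cover the variant $Y=n+g(X)Z$, in which the pilot only sets the scale. The sharp logarithmic bound is a statement about the limit superior. At every large count we prove the weaker bound $n^{-o(1)}$ for nonincreasing budgets. These lower bounds concern zCDP, which controls all R\'enyi orders, as the original problem requires.

\section{The formal model and two privacy lemmas}

The groups are fixed and disjoint, and neighboring datasets differ by adding or removing a record. We run \eqref{eq:model} independently for each group. Only one coordinate changes between neighbors, so it suffices to study the law $P_n$ of $Y$ at count $n$. Logarithms have base $e$, and $\varphi$ is the standard normal density.

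\begin{definition}[Edge budget]
For $n\ge1$, let
\[
  v_*(n)=\sup_{\alpha>1}\frac{\max\{D_\alpha(P_n\|P_{n-1}),\,D_\alpha(P_{n-1}\|P_n)\}}{\alpha},
  \qquad
  \bar v(n)=\sup_{k\ge n}v_*(k).
\]
\end{definition}

A nonincreasing function $v$ is a valid count-dependent budget in the sense of \citet[Definition~2.1]{Fitzsimons2026} exactly when $v(n)\ge\bar v(n)$ for all $n\ge1$. Theorem~\ref{thm:summary} holds equally with $\bar v$ in place of $v_*$.

The lower bounds use privacy only through the following standard consequence of H\"older's inequality; compare \citet{Mironov2017}.

\begin{lemma}[Privacy of a single event]
\label{lem:event}
If $P_n(\mathcal A)=e^{-t}$ and $P_{n-1}(\mathcal A)=e^{-t'}$ with $t,t'$ finite, then $|\sqrt t-\sqrt{t'}|\le\sqrt{v_*(n)}$.
\end{lemma}

\begin{proof}
By symmetry assume $t\ge t'$. Put $v=v_*(n)$. Only the case $t>v>0$ needs proof. H\"older's inequality gives $e^{-t'}\le(e^{\alpha v-t})^{1-1/\alpha}$. Taking $\alpha=\sqrt{t/v}$ yields $t'\ge(\sqrt t-\sqrt v)^2$.
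\end{proof}

For the upper bounds, allow the pilot to have any real mean, and write $X/s=\mu+G$. Count $n$ corresponds to $\mu=n/s$. The score of the release with respect to $\mu$ is
\[
  S=\E_\mu[G\mid Y].
\]
Indeed, $\frac{d}{d\mu}\E_\mu F(Y)=\E_\mu[F(Y)S]$ for every bounded measurable $F$. The next lemma is a continuous form of zCDP group privacy \citep{BunSteinke2016}.

\begin{lemma}[A sub-Gaussian score gives zCDP]
\label{lem:score}
Suppose that $\E_\mu e^{\lambda S}\le e^{\kappa\lambda^2}$ for all real $\lambda$ and all $\mu\in[(n-1)/s,\,n/s]$. Then $v_*(n)\le2\rho\kappa$.
\end{lemma}

\begin{proof}
Let $\mu$ move linearly from either endpoint to the other as $t$ runs over $[0,1]$, and let $Q_t$ be the law of $Y$. Fix $\alpha>1$ and a measurable $f$ bounded above and below by positive constants. Set
\[
  q(t)=1+\frac{1-t}{\alpha-1},\qquad \Lambda(t)=\frac1{q(t)}\log\E_{Q_t}f^{q(t)}.
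\]
Let $\widetilde Q_t$ be the probability law proportional to $f^{q(t)}Q_t$, and put $H=D_{\mathrm{KL}}(\widetilde Q_t\|Q_t)$. The variational inequality for relative entropy gives $\lambda\E_{\widetilde Q_t}S\le H+\kappa\lambda^2$ for all $\lambda$. Hence $|\E_{\widetilde Q_t}S|\le2\sqrt{\kappa H}$, and
\[
  \Lambda'(t)=-\frac{H}{(\alpha-1)q^2}\pm\frac{\E_{\widetilde Q_t}S}{sq}
  \le-\frac{H}{(\alpha-1)q^2}+\frac{2\sqrt{\kappa H}}{sq}
  \le\frac{(\alpha-1)\kappa}{s^2}.
\]
Integrating gives $\E_{Q_1}f\le e^{(\alpha-1)\kappa/s^2}\|f\|_{L^{\alpha/(\alpha-1)}(Q_0)}$. The laws $Q_0,Q_1$ are mutually absolutely continuous because the pilot laws are. By duality, $\|dQ_1/dQ_0\|_{L^\alpha(Q_0)}\le e^{(\alpha-1)\kappa/s^2}$. This says that $D_\alpha(Q_1\|Q_0)\le\alpha\kappa/s^2=2\alpha\rho\kappa$.
\end{proof}

\section{Halving the budget via a product representation}

\begin{theorem}[Upper bound for Algorithm~1]
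\label{thm:half}
There is an absolute constant $C_0$ such that Algorithm~1 has $v_*(n)\le\rho/2$ whenever $n\ge1+C_0s(1+1/r)$.
\end{theorem}

Given $X$, the variables $X+r|X|Z$ and $X(1+rZ)$ have the same law. After dividing the release by $sr$, we may therefore take
\[
  Y=AB,\qquad A=\mu+G,\qquad B=\nu+Z,\qquad \nu=1/r.
\]
Throughout this section $\mu\ge C_0(1+\nu)$, with $C_0$ sufficiently large. We will show that $\E e^{\lambda S}\le e^{\lambda^2/4}$. One lemma handles all $\lambda\ge-\mu/4$, and a second handles the rest.

\begin{lemma}[Sharing the score between the factors]
\label{lem:share}
For every real $\lambda$ and $|\tau|<1/2$,
\begin{equation}
  \log\E e^{\lambda S}\le
  \frac{(\lambda-\tau\mu)^2}{2(1+2\tau)}+\frac{\tau^2\nu^2}{2(1-2\tau)}+\frac{2\tau^2}{1-4\tau^2}.
  \label{eq:share}
\end{equation}
\end{lemma}

\begin{proof}
For smooth compactly supported $F$, Gaussian integration by parts in each variable gives
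\[
  \E[F(Y)(GA-1)]=\E[YF'(Y)]=\E[F(Y)(ZB-1)].
\]
Thus $\E[GA-ZB\mid Y]=0$, and
\[
  \lambda S=\E\bigl[\lambda G-\tau(G^2+\mu G)+\tau(Z^2+\nu Z)\bigm|Y\bigr].
\]
Apply conditional Jensen, independence, and the formula $\E e^{uG-\tau G^2}=(1+2\tau)^{-1/2}e^{u^2/(2+4\tau)}$. The two prefactors contribute $-\frac12\log(1-4\tau^2)\le2\tau^2/(1-4\tau^2)$.
\end{proof}

\begin{lemma}[The score is rarely very negative]
\label{lem:negative}
We have $S\ge-\mu$ almost surely, and $\Pr(S<-\mu/32)\le e^{-4\mu^2}$.
\end{lemma}

\begin{proof}
The variables $U=(A+B)/\sqrt2$ and $V=(A-B)/\sqrt2$ are independent unit-variance Gaussians. Both means are at least $(\mu-\nu)/\sqrt2>0$, and $Y$ is a function of $(|U|,|V|)$. Averaging over the two signs gives
\[
  \E\bigl[A\bigm||U|,|V|\bigr]=\frac{|U|\tanh(|U|\,\E U)+|V|\tanh(|V|\,\E V)}{\sqrt2}\ge0.
\]
This proves $S=\E[A\mid Y]-\mu\ge-\mu$. For $x\ge0$ and $w>0$ we have $x\tanh(wx)\ge x-1/w$. Also $|U|+|V|\ge\sqrt2|A|$. The same formula therefore gives
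\begin{equation}
  \E[A\mid Y]\ge\E\bigl[|A|\bigm|Y\bigr]-\frac2{\mu-\nu}.
  \label{eq:fold}
\end{equation}

Put $\eta=1/64$ and fix $y$ with $|y|\ge e^{-\mu^3}$. Given $Y=y$, the density of $A$ is proportional to $\varphi(a-\mu)\varphi(y/a-\nu)/|a|$. Take $0<|a|\le(1-\eta)\mu$ and $a'\in[\mu,\mu+1]$, and write $u=|y/a|$. Then $|y/a'|\le(1-\eta)u$, so
\[
  (y/a-\nu)^2-(y/a'-\nu)^2\ge\eta u^2-4\nu u\ge\frac{\eta u^2}2-\frac{8\nu^2}\eta.
\]
Comparing the conditional mass of these two ranges gives, with absolute constants $C$,
\begin{align*}
  \Pr\bigl(|A|\le(1-\eta)\mu\bigm|Y=y\bigr)
  &\le C\mu\,e^{4\nu^2/\eta-\eta^2\mu^2/2}\int_0^\mu e^{-\eta y^2/(4a^2)}\,\frac{da}a\\
  &\le C\mu^4e^{4\nu^2/\eta-\eta^2\mu^2/2}.
\end{align*}
Here the integral is at most $C+[\log(\mu/|y|)]_+\le C\mu^3$. For large $C_0$ the probability is at most $\eta/2$. By \eqref{eq:fold}, $\E[A\mid Y=y]\ge(1-2\eta)\mu$, which means $S\ge-\mu/32$.

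Finally, $|Y|<e^{-\mu^3}$ forces $|A|$ or $|B|$ below $e^{-\mu^3/2}$. This has probability at most $2e^{-\mu^3/2}\le e^{-4\mu^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For $\lambda\ge0$, take $\tau=\lambda/(2\lambda+\mu)$. The right side of \eqref{eq:share} becomes
\[
  \frac{2\lambda^4}{(2\lambda+\mu)(4\lambda+\mu)}
  +\frac{\lambda^2\nu^2}{2\mu(2\lambda+\mu)}
  +\frac{2\lambda^2}{\mu(4\lambda+\mu)}
  \le\frac{\lambda^2}4-\frac{\lambda^2(\mu^2-2\nu^2-8)}{4\mu(2\lambda+\mu)}
  \le\frac{\lambda^2}4.
\]
We used $4\lambda+\mu\ge4\lambda$ in the first term and $4\lambda+\mu\ge2\lambda+\mu$ in the third.

For $-\mu/4\le\lambda<0$, take $\tau=\lambda/\mu$. The first term of \eqref{eq:share} vanishes. The others sum to at most $\lambda^2(\nu^2/2+3)/\mu^2\le\lambda^2/4$.

For $\lambda<-\mu/4$, Lemma~\ref{lem:negative} gives
\[
  \E e^{\lambda S}\le e^{|\lambda|\mu/32}+e^{|\lambda|\mu-4\mu^2}
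  \le e^{\lambda^2/8}+e^{\lambda^2/16}\le e^{\lambda^2/4},
\]
since $\lambda^2\ge\mu^2/16\ge8\log2$. Now apply Lemma~\ref{lem:score} with $\kappa=1/4$.
\end{proof}

\section{A vanishing budget via a slowly growing scale}

Define
\[
  g_0(x)=\sqrt{\log u\,\log\log u},\qquad u=\max\{x,e^e\},
\]
and let $\gamma=g_0'/g_0$, which exists except at $x=e^e$. Direct differentiation shows that
\begin{equation}
  g_0\ge1,\qquad 0\le\gamma\le\min\Bigl\{\frac14,\frac1{g_0}\Bigr\},\qquad
  x\gamma(x)=\frac{1+o(1)}{2\log x}\quad(x\to\infty).
  \label{eq:g0}
\end{equation}

\begin{theorem}[A logarithmic budget]
\label{thm:log-upper}
Let $Z$ have density proportional to $e^{-|z|^p/p}$ with $1\le p\le2$, and let $g(x)=s\,g_0(x/s)$. Then
\[
  v_*(n)\le\frac{p\rho+o(1)}{4\log n}\quad(n\to\infty),
  \qquad
  \E|Y-n|\le s\bigl(2+g_0(n/s)\bigr)\quad(n\ge0).
\]
In particular, \eqref{eq:utility} holds at all large counts, and at all counts if $\rho$ is large enough in terms of $r$.
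\end{theorem}

The utility claims follow because $\E|G|\le1$, $\E|Z|\le1$, the function $g_0$ is $1$-Lipschitz, and $g_0(x)/x\to0$. For privacy, divide by $s$, so that $X=\mu+G$ and $Y=X+g_0(X)Z$. Let $k(x,y)$ be the density of $Y$ given $X=x$, and let $\pi(x\mid y)$ be the density of $X$ given $Y=y$. Put
\[
  W=\partial_x\log k(X,Y)=\frac{\sgn(Z)|Z|^{p-1}}{g_0(X)}+\gamma(X)\bigl(|Z|^p-1\bigr).
\]

\begin{lemma}[Moments of the second-stage score]
\label{lem:mgf}
For $0<\epsilon<1$ there is a constant $C_\epsilon$ such that
\[
  \E[e^{wW}\mid X=x]\le\exp\bigl(C_\epsilon w^2/g_0(x)^2\bigr)
\]
for every real $w$ with $w\gamma(x)\le(1-\epsilon)/p$.
\end{lemma}

\begin{proof}
The variable $\sgn(Z)|Z|^{p-1}$ is symmetric, and it is sub-Gaussian because $2(p-1)\le p$. For $\tau<1/p$,
\[
  \log\E e^{\tau(|Z|^p-1)}=-\tau-\frac1p\log(1-p\tau)\le\frac{p\tau^2}{1-p\tau}.
\]
Apply H\"older's inequality with exponent $1+\epsilon$ on the factor containing $|Z|^p-1$, and use $\gamma\le1/g_0$.
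\end{proof}

\begin{lemma}[No output points to a small pilot]
\label{lem:posterior}
There is a constant $C$ such that, for all large $\mu$, all $y$, and all $x\le\mu/2$,
\[
  \pi(x\mid y)\le C\,g_0(\mu+1)\,e^{-(\mu-x)^2/4}.
\]
\end{lemma}

\begin{proof}
Take $x'\in[\mu,\mu+1]$ and put $h=\sqrt{g_0(x')^2-g_0(x)^2}$. Then $h^2\ge\log2\cdot\log\log\mu$, which tends to infinity. Cauchy--Schwarz and $p\le2$ give
\[
  \frac{|y-x'|}{g_0(x')}
  \le\left(\frac{|y-x|^2}{g_0(x)^2}+\frac{(x'-x)^2}{h^2}\right)^{1/2}
  \le\left(\frac{|y-x|^p}{g_0(x)^p}+\frac{(x'-x)^p}{h^p}\right)^{1/p}.
\]
For large $\mu$ it follows that $k(x,y)\le g_0(\mu+1)e^{(\mu-x)^2/4}k(x',y)$. Insert this in Bayes' formula and restrict the denominator to $x'\in[\mu,\mu+1]$.
\end{proof}

\begin{proof}[Proof of the privacy bound in Theorem~\ref{thm:log-upper}]
Write $L=\log\mu$. All $o(\cdot)$ terms refer to $\mu\to\infty$ and are uniform in $\lambda$. We use
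\begin{equation}
  \partial_x\pi(x\mid y)=\bigl(\partial_x\log k(x,y)-(x-\mu)\bigr)\,\pi(x\mid y).
  \label{eq:posterior-derivative}
\end{equation}
For fixed $y$, the density $\pi$ is locally Lipschitz, and both it and its derivative have Gaussian decay. This justifies the integrations below.

First let $|\lambda|\le1$. Integrating \eqref{eq:posterior-derivative} gives $S=\E[W\mid Y]$. Since $\gamma\le1/4$, Jensen's inequality and Lemma~\ref{lem:mgf} with $\epsilon=1/2$ give
\[
  \E e^{\lambda S}\le\E e^{C\lambda^2/g_0(X)^2}\le1+C'\lambda^2\,\E g_0(X)^{-2}=1+o(1/L)\lambda^2.
\]

Now let $|\lambda|>1$. Fix $0<\epsilon<1/2$ and set
\[
  K=\frac{2(1-2\epsilon)L}{p},\qquad w(x)=\min\{\lambda,Kx\}\quad(x\ge\mu/2).
\]
Then $|w|\le|\lambda|$. By \eqref{eq:g0}, $w\gamma\le(1-\epsilon)/p$ on $[\mu/2,\infty)$ for large $\mu$. Integrating $\partial_x(w\pi)$ over this half-line yields
\[
  \lambda S=\lambda\E[G\one\{X<\mu/2\}\mid Y]+w(\mu/2)\,\pi(\mu/2\mid Y)+\E[R\mid Y],
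\]
where
\[
  R=\one\{X\ge\mu/2\}\bigl((\lambda-w(X))G+w'(X)+w(X)W\bigr).
\]
By Lemma~\ref{lem:posterior}, the first two terms total at most $|\lambda|e^{-\mu^2/20}\le\lambda^2e^{-\mu^2/20}$ for large $\mu$. On the event $X\ge\mu/2$,
\[
  (\lambda-w(X))G\le[\lambda-KX]_+X\le\frac{\lambda^2}{4K},
  \qquad
  w'(X)=K\one\{KX<\lambda\}\le\frac{4\lambda^2}{K\mu^2}.
\]
Apply Jensen's inequality to $\E[R\mid Y]$, then condition on $X$ and use Lemma~\ref{lem:mgf}:
\[
  \frac{\log\E e^{\lambda S}}{\lambda^2}
  \le\frac1{4K}+\frac4{K\mu^2}+\frac{C_\epsilon}{g_0(\mu/2)^2}+e^{-\mu^2/20}
  =\frac{p+o(1)}{8(1-2\epsilon)L}.
\]
On the edge between $n-1$ and $n$ we have $L=\log n+O(1)$. Lemma~\ref{lem:score} gives $\limsup_n v_*(n)\log n\le p\rho/(4(1-2\epsilon))$. Let $\epsilon\downarrow0$.
\end{proof}

\section{Lower bounds for every schedule: one edge, then many}
\label{sec:lower}

The lower bounds study the upper tail of the release through
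\[
  T_n(y)=-\log P_n(Y\ge y).
\]
We first record what follows for arbitrary mechanisms. We then use the pilot to obtain much stronger bounds.

\subsection{What group privacy alone gives}

\begin{proposition}[A lognormal tail is necessary]
\label{prop:tail}
Let any mechanism satisfy \eqref{eq:utility} with $0<r<1$, and suppose all its edge budgets are finite. If $\limsup_k k^2v_*(k)\le c$, then $T_n(y)\le(c+o(1))\log^2y$ as $y\to\infty$, for each fixed $n$.
\end{proposition}

\begin{proof}
Take $m=\lceil2y/(1-r)\rceil$. Markov's inequality gives $P_m(Y<y)\le2r/(1+r)$. Applying Lemma~\ref{lem:event} to each edge from $n$ to $m$ gives
\begin{equation}
  \sqrt{T_n(y)}\le O_r(1)+\sum_{k=n+1}^m\sqrt{v_*(k)}.
  \label{eq:chain}
\end{equation}
The sum is at most $(\sqrt c+o(1))\log y$.
\end{proof}

The mechanism of \citet{Fitzsimons2026}, with log-space variance $\sigma^2$, attains equality with $c=1/(2\sigma^2)$. Algorithm~1 has exponential tails, so \eqref{eq:chain} excludes a budget $o(1/n)$ for it. This argument does not show that its budget stays bounded away from zero.

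\subsection{A small budget forces fast tail decay}

For the rest of this section, $g$ is any schedule and
\[
  Y=c_n(X)+g(X)Z,
\]
where either $c_n(x)=x$, as in \eqref{eq:model}, or $c_n(x)=n$. We assume that $Z$ has \emph{tail exponent} $p>0$, meaning that for some $c_Z>0$,
\[
  -\log\Pr(Z\ge z)=c_Zz^p+O(1+z^{p/2})\qquad(z\ge0).
\]
The densities in Theorem~\ref{thm:summary}(ii) have this property. Moving a constant factor from $g$ to $Z$, we take $c_Z=1$. Constants $C$ below depend only on $\rho$ and the law of $Z$. We also write $P_n$ for the joint law of $(X,Z,Y)$.

\idea{\textbf{The lower-bound idea.}
A large output can come from an unusual pilot or from an unusual $Z$. If the budget is $v$, the pilot can account for only about a fraction $v/\rho$ of the log-improbability, since otherwise the output would reveal too much. Thus $Z$ must do most of the work, and $T_n(y)$ must grow nearly as fast as $y^p$. But a growing schedule makes large outputs more likely than that.}

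Suppose $x\ge n$, $z\ge0$ and $c_n(x)+g(x)z\ge y$. Then $X\ge x$ and $Z\ge z$ together imply $Y\ge y$. Hence
\begin{equation}
  T_n(y)\le\rho(x-n)^2+z^p+C\bigl(1+(x-n)+z^{p/2}\bigr).
  \label{eq:route}
\end{equation}
In particular $T_n$ is finite. It is also nondecreasing and tends to infinity.

\begin{lemma}[Tail growth]
\label{lem:growth}
Let $n\ge0$ and suppose $v=v_*(n+1)\le\rho$. For $b>1$ and $y>0$, put $t=T_n(by)$. Then
\[
  T_n(y)\le\Bigl(b^{-p}+(1-b^{-p})\frac v\rho\Bigr)t+C(1+\sqrt t).
\]
\end{lemma}

\begin{proof}
We first locate the pilot on the event $\mathcal A=\{Y\ge by\}$. The likelihood ratio of the pilot between counts $n+1$ and $n$ is $e^{2\rho(X-n)-\rho}$, and $c_{n+1}\ge c_n$. Together with Lemma~\ref{lem:event}, this gives, for $d\ge0$,
\[
  e^{2\rho d-\rho}P_n(\mathcal A,\,X>n+d)\le P_{n+1}(\mathcal A)\le e^{-t+2\sqrt{vt}}.
\]
Let $q_0=\Pr(Z\ge0)>0$ and choose
\[
  d=\frac{2\sqrt{vt}+\rho+\log(4/q_0)}{2\rho}.
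\]
Then $P_n(\mathcal A,\,X>n+d)\le q_0e^{-t}/4$.

To handle signs, set $Y^+=c_n(|X|)+g(|X|)[Z]_+$, so that $Y^+\ge Y$. For $x\ge0$, the pilot density at $-x$ is at most its density at $x$. Moreover, given $X=x\ge0$, the events $Y^+\ge by$ and $Y\ge by$ coincide if $c_n(x)<by$. Otherwise the latter has probability at least $q_0$. Therefore
\[
  P_n(Y^+\ge by,\,|X|>n+d)\le\frac2{q_0}P_n(\mathcal A,\,X>n+d)\le\frac{e^{-t}}2,
\]
and so $P_n(Y^+\ge by,\,|X|\le n+d)\ge e^{-t}/2$.

Split this event according to $J=\lceil[|X|-n]_+\rceil$, which takes at most $d+2$ values on it. The Gaussian tail bound gives $P_n(J=j)\le e^{-\rho[j-1]_+^2}$. By monotonicity and independence, some integer $0\le j\le d+1$ satisfies, with $x=n+j$,
\[
  e^{-\rho[j-1]_+^2}\,\Pr\bigl(c_n(x)+g(x)[Z]_+\ge by\bigr)\ge\frac{e^{-t}}{2d+4}.
\]
Let $z\ge0$ be least such that $c_n(x)+g(x)z\ge by$. It exists because the probability is positive. That probability is at most $\exp(-z^p+C(1+z^{p/2}))$. Take logarithms and use $d\le C(1+\sqrt t)$. We obtain first $z^{p/2}\le C(1+\sqrt t)$, and then
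\begin{equation}
  \rho j^2+z^p\le t+C(1+\sqrt t),
  \qquad
  \rho j^2\le\frac v\rho\,t+C(1+\sqrt t).
  \label{eq:split}
\end{equation}
The second inequality comes from $j\le d+1$.

Since $c_n(x)\ge0$, we have $c_n(x)+g(x)z/b\ge y$. Applying \eqref{eq:route} to the pair $(x,z/b)$ gives
\[
  T_n(y)\le b^{-p}(\rho j^2+z^p)+(1-b^{-p})\rho j^2+C(1+\sqrt t).
\]
Substitute \eqref{eq:split}.
\end{proof}

\subsection{A one-edge bound for polynomial schedules}

\begin{theorem}[A constant floor]
\label{thm:floor}
Let $Z$ have tail exponent $p$, and let $g$ be a schedule with $\limsup_{x\to\infty}g(x)/x^\beta>0$ for some $\beta>0$. Then every edge satisfies
\[
  v_*(n+1)\ge\frac{p\beta}{p\beta+2}\,\rho\qquad(n\ge0).
\]
\end{theorem}

\begin{proof}
Fix $n$. We may assume $v=v_*(n+1)<\rho$. For $b>1$, put $\theta_b=b^{-p}+(1-b^{-p})v/\rho$. Lemma~\ref{lem:growth} gives $T_n(b^k)\le(\theta_b+o(1))T_n(b^{k+1})$ as $k\to\infty$. By iteration and monotonicity,
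\[
  \liminf_{y\to\infty}\frac{\log T_n(y)}{\log y}\ge\frac{-\log\theta_b}{\log b}.
\]
As $b\downarrow1$, the right side tends to $p(1-v/\rho)$.

Now let $x\to\infty$ along a sequence on which $g(x)/x^\beta$ is bounded away from zero. Use \eqref{eq:route} with $z=x^{2/p}$ and $y=g(x)z$. Then $T_n(y)=O(x^2)$, while $y=\Omega(x^{\beta+2/p})$. The limit inferior is therefore at most $2p/(p\beta+2)$. This gives $1-v/\rho\le2/(p\beta+2)$.
\end{proof}

\subsection{A many-edge bound for all schedules}

Theorem~\ref{thm:floor} penalizes fast growth of the schedule. The following two-count test, of the kind used by \citet{Fitzsimons2026}, penalizes slow growth.

\begin{lemma}[A small budget needs a large scale]
\label{lem:local}
For all large $m$, we have $C(1+g(3m))\ge\min\{m,\ \bar v(m)^{-1/2}\}$.
\end{lemma}

\begin{proof}
Choose $K\ge1$ with $\Pr(s|G|+|Z|\ge K/2)\le1/20$, and let $D=\lceil K(1+g(3m))\rceil$. If $D>m$ we are done. Otherwise, at each of the counts $m$ and $m+D$, we have $|X|\le3m$ with probability at least $19/20$. So the error is below $D/2$ with probability at least $9/10$. Apply Lemma~\ref{lem:event} to $\{Y\ge m+D/2\}$ along the $D$ intervening edges:
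\[
  D\sqrt{\bar v(m)}\ge\sqrt{\log10}-\sqrt{\log(10/9)}>1.\qedhere
\]
\end{proof}

\begin{theorem}[The logarithmic lower bound]
\label{thm:log-lower}
If $Z$ has tail exponent $p$, then every schedule satisfies
\[
  \limsup_{n\to\infty}v_*(n)\log n\ge\frac{p\rho}4.
\]
Moreover, $\bar v(n)\ge n^{-o(1)}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
For the second claim, either Theorem~\ref{thm:floor} applies with some $\beta>0$, or $g(x)=x^{o(1)}$. In the latter case Lemma~\ref{lem:local} gives the claim.

For the first claim, suppose that $v_*(m)\le c/\log m$ for all $m\ge n_0$, where $c>0$. Enlarge $n_0$ so that $c/\log n_0\le\rho$. We show that $c\ge p\rho/4$. Fix $b>1$ and put $t_k=T_{n_0}(b^k)$. We bound $t_k$ from both sides.

\emph{Lower bound on $t_k$.} We apply Lemma~\ref{lem:growth} at a count that increases with $k$:
\[
  n=\bigl\lfloor\sqrt{t_k}/\log^2t_k\bigr\rfloor.
\]
For large $k$ we have $n\ge n_0$. Lemma~\ref{lem:event} then gives $|\sqrt{T_n(y)}-\sqrt{T_{n_0}(y)}|\le n\sqrt\rho$ for every $y$. Since $t_{k+1}\ge t_k$,
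\[
  T_n(b^k)=t_k\bigl(1+O(\log^{-2}t_k)\bigr),\qquad
  T_n(b^{k+1})=t_{k+1}\bigl(1+O(\log^{-2}t_k)\bigr).
\]
Also $v_*(n+1)\le(2c+o(1))/\log t_k$. The constant in Lemma~\ref{lem:growth} does not depend on $n$, so that lemma yields
\[
  \log t_{k+1}-\log t_k\ge p\log b-\frac{2c(b^p-1)/\rho+o(1)}{\log t_k}.
\]
The last term tends to zero. Hence $\log t_k\ge(1-o(1))kp\log b$. Substitute this into the denominator and sum over $k$:
\begin{equation}
  \log t_k\ge kp\log b-\left(\frac{2c}\rho\cdot\frac{b^p-1}{p\log b}+o(1)\right)\log k.
  \label{eq:t-lower}
\end{equation}

\emph{Upper bound on $t_k$.} Lemma~\ref{lem:local} and monotonicity give $g(x)=\Omega(\sqrt{\log x})$. Use \eqref{eq:route} at count $n_0$ with $x=y^{p/4}$ and $z=y/g(x)$. This gives
\[
  T_{n_0}(y)=O\bigl(y^{p/2}+y^p(\log y)^{-p/2}\bigr).
\]
At $y=b^k$ we conclude that
\begin{equation}
  \log t_k\le kp\log b-\frac p2\log k+O(1).
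  \label{eq:t-upper}
\end{equation}

Comparing \eqref{eq:t-lower} and \eqref{eq:t-upper} gives
\[
  \frac{2c}{\rho}\cdot\frac{b^p-1}{p\log b}\ge\frac p2.
\]
Letting $b\downarrow1$ proves $c\ge p\rho/4$.
\end{proof}

\section{Why heavy tails and bounded orders escape the lower bounds}

The preceding bounds use both the light tail of $Z$ and the unbounded range of R\'enyi orders. Neither assumption can be dropped.

\begin{proposition}[Student noise attains the inverse-square rate]
\label{prop:student}
Let $0<r\le1$ and $g(x)=r\sqrt{1+x^2}$. Let $Z$ have the scaled Student density $\frac2\pi(1+z^2)^{-2}$. Then \eqref{eq:model} has $v_*(n)=O_{r,\rho}(n^{-2})$. It meets \eqref{eq:utility} at all large counts, and at all counts if $s\le r/25$.
\end{proposition}

\begin{proof}
Write $\langle x\rangle=\sqrt{1+x^2}$. Since $\E|Z|=2/\pi$,
\[
  \E|Y-n|\le s+\frac{2r}\pi(\langle n\rangle+s)\le0.91\,r\max\{n,1\}+2s.
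\]
This proves the utility claims.

Let $k(x,y)$ be the second-stage density, and put $\psi(z)=4z/(1+z^2)$. With $z=(y-x)/g(x)$,
\[
  |\partial_x\log k(x,y)|=\left|\frac{\psi(z)}{g(x)}+(z\psi(z)-1)\frac{g'(x)}{g(x)}\right|
  \le\frac M{\langle x\rangle},\qquad M=\frac2r+3.
\]
In particular, $|\log k(x,y)-\log k(\theta,y)|\le M|x-\theta|$. We also have $\langle\theta\rangle/\langle x\rangle\le1+|x-\theta|$. At pilot mean $\theta$ the output density is $f_\theta(y)=\E k(\theta+sG,y)$, and so
\[
  |\partial_\theta\log f_\theta(y)|\le\frac M{\langle\theta\rangle}\cdot
  \frac{\E[(1+s|G|)e^{Ms|G|}]}{\E e^{-Ms|G|}}.
\]
Integrating over $[n-1,n]$ bounds the absolute log-likelihood ratio by $\varepsilon=O_{r,\rho}(1/n)$. Such a bound implies $D_\alpha\le\alpha\varepsilon^2/2$ in both directions at every order \citep[Proposition~1.4]{BunSteinke2016}.
\end{proof}

\begin{proposition}[Algorithm~1 at low orders]
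\label{prop:low}
For every $\rho>0$ and $1<\alpha\le n/4$, Algorithm~1 satisfies
\[
  \max\{D_\alpha(P_{n+1}\|P_n),\,D_\alpha(P_n\|P_{n+1})\}\le\alpha\,\frac{r^{-2}+3}{n^2}.
\]
\end{proposition}

\begin{proof}
Write the release as $(X/n)\cdot n(1+rZ)$. The factors are independent, with laws $\N(1,s^2/n^2)$ and $\N(n,r^2n^2)$. By data processing it suffices to add their divergences. For variance ratio $R$ and $\Delta=\alpha+(1-\alpha)R>0$, a Gaussian integral gives
\[
  D_\alpha\bigl(\N(a,R\sigma^2)\,\|\,\N(a',\sigma^2)\bigr)
  =\frac{\alpha(a-a')^2}{2\sigma^2\Delta}-\frac{\log\Delta}{2(\alpha-1)}-\frac{\log R}2.
\]
In either direction the two variance ratios are $R=(1+1/n)^2$ and $1/R$. For $\alpha\le n/4$, both values of $\Delta$ are at least $1/2$. The mean term is thus at most $\alpha/(r^2n^2)$, and the $\log R$ terms cancel. The two values of $\Delta$ have product
\[
  1-\alpha(\alpha-1)(R+R^{-1}-2)\ge1-\frac{4\alpha(\alpha-1)}{n^2}\ge\frac34.
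\]
The $\log\Delta$ terms therefore total at most $8\alpha/(3n^2)$.
\end{proof}

\section{The remaining design questions}

Table~\ref{tab:rates} collects the budgets for a fixed Gaussian pilot.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{@{}L{0.22\textwidth}L{0.27\textwidth}Y@{}}
\toprule
\textbf{Second-stage noise}&\textbf{Schedule}&\textbf{Budget}\\
\midrule
Gaussian&$r|x|$ (Algorithm~1)&$v_*(n)=\rho/2$ for large $n$\\
Gaussian&best possible&$\limsup v_*(n)\log n=\rho/2$\\
Laplace&$r|x|$&$v_*(n)\ge\rho/3$ for all $n$\\
Laplace&best possible&$\limsup v_*(n)\log n=\rho/4$\\
Student&$r\sqrt{1+x^2}$&$v_*(n)=O(n^{-2})$\\
\bottomrule
\end{tabularx}
\caption{All-orders zCDP budgets of the mechanism \eqref{eq:model}.}
\label{tab:rates}
\end{table}

\paragraph{A noisier pilot does not avoid the bounds.}
If $Z$ has mean zero, Jensen's inequality gives $\E|Y-n|\ge s\sqrt{2/\pi}$ in \eqref{eq:model}. Meeting \eqref{eq:utility} at count one then requires $\rho>1/(\pi r^2)$. Any such instance of Algorithm~1 has budget above $1/(2\pi r^2)$ for every group.

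\paragraph{Clipping at zero does not avoid them either.}
Section~\ref{sec:lower} applies privacy only to events $\{Y\ge y\}$ with $y>0$. Its bounds therefore hold for the release $[Y]_+$.

\paragraph{Algorithm~1 does help under approximate privacy.}
A bound $D_\alpha\le\varepsilon_0$ implies $(\varepsilon_0+\log(1/\delta)/(\alpha-1),\delta)$-differential privacy \citep{Mironov2017}. Taking $\alpha=n/4$ in Proposition~\ref{prop:low} gives $\varepsilon=O_{r,\delta}(1/n)$ on the edge at count $n$. The intuition behind Algorithm~1 is thus correct for fixed $\delta$. Its zCDP budget is set by very rare outputs.

\paragraph{Other pilots and further stages are not covered.}
Lemma~\ref{lem:growth} uses the Gaussian likelihood ratio of the pilot and the monotonicity of the schedule. We have not determined the optimal rate for nonmonotone scales, for non-Gaussian pilots, or for three or more light-tailed stages. The exact budget of Algorithm~1 below the threshold of Theorem~\ref{thm:half} also remains unknown, although it lies in $[\rho/2,\rho]$.

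\section{Conclusion}

For every sufficiently large group, the second stage of Pujol and Desfontaines's Algorithm~1 divides the zCDP budget by exactly two. Further growth of the group brings no further gain.

A slowly growing schedule makes the budget tend to zero. With a Gaussian pilot and Gaussian or Laplace second-stage noise, the best possible values of $\limsup_n v_*(n)\log n$ over all schedules are $\rho/2$ and $\rho/4$. The inverse-square guarantee of \citet{Fitzsimons2026} is therefore out of reach for these mechanisms. It is available in the same two-stage design when the second noise is Student.

\begin{thebibliography}{99}
\raggedright

\bibitem[Azize(2023)]{Azize2023}
A.~Azize. Open problem -- Better privacy guarantees for larger groups. Technical note, July 2023.

\bibitem[Balle et~al.(2019)]{BalleEtAl2019}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek. Privacy amplification by mixing and diffusion mechanisms. In \emph{NeurIPS}, 2019.

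\bibitem[Bun et~al.(2018)]{BunEtAl2018}
M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke. Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.

\bibitem[Bun and Steinke(2016)]{BunSteinke2016}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{Theory of Cryptography}, pages 635--658, 2016. arXiv:1605.02065.

\bibitem[Bun and Steinke(2019)]{BunSteinke2019}
M.~Bun and T.~Steinke. Average-case averages: Private algorithms for smooth sensitivity and mean estimation. In \emph{NeurIPS}, 2019.

\bibitem[Feldman et~al.(2018)]{FeldmanEtAl2018}
V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.

\bibitem[Finley et~al.(2026)]{FinleyEtAl2026}
B.~Finley, A.~M. Caruso, J.~C. Doty, A.~Machanavajjhala, M.~R. Meyer, D.~Pujol, W.~Sexton, and Z.~Terner. Slowly scaling per-record differential privacy. \emph{Journal of Privacy and Confidentiality}, 16(1), 2026.

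\bibitem[Fitzsimons(2026)]{Fitzsimons2026}
J.~Fitzsimons. Better privacy guarantees for larger groups. arXiv:2607.14406, July 2026.

\bibitem[Gross(1975)]{Gross1975}
L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97(4):1061--1083, 1975.

\bibitem[Hendrikx et~al.(2024)]{HendrikxEtAl2024}
H.~Hendrikx, P.~Mangold, and A.~Bellet. The relative Gaussian mechanism and its application to private gradient descent. In \emph{AISTATS}, pages 3079--3087, 2024.

\bibitem[Mironov(2017)]{Mironov2017}
I.~Mironov. R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem[Nissim et~al.(2007)]{NissimEtAl2007}
K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem[Pujol and Desfontaines(2023)]{PujolDesfontaines2023}
D.~Pujol and D.~Desfontaines. Open problem -- Better privacy guarantees for larger groups. June 2023. \url{https://differentialprivacy.org/open-problem-better-privacy-guarantees-for-larger-groups/}.

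\bibitem[Stein(1981)]{Stein1981}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\end{thebibliography}

\end{document}
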